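\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ball}{\mathcal B(\mu)}
\newcommand{\relu}{\mathrm{relu}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{center}
{\bf\LARGE Compressive sensing with convolutional generators:\\[4pt]
a proof without nets or chaining}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Heckel showed that fitting an untrained convolutional generator to Gaussian
measurements recovers a signal once the number of measurements exceeds the
number of parameters by a depth factor and a logarithm. His proof reduces the
claim to a theorem of Bora, Jalal, Price, and Dimakis, which is obtained by
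chaining over a sequence of nets. We give a short, self-contained proof based
on one moment computation. The amount by which the measurement matrix
shrinks an error vector too much is a function of the parameters, and at each
fixed parameter it is exactly zero with overwhelming probability. Its average
slope is therefore exponentially small, and an elementary form of Morrey's
inequality shows that it is small everywhere. The only probabilistic input is
the chi-square distribution. The proof gives explicit constants, and lowers the
factor in front of the approximation error from six to two.
\end{abstract}

\section{Introduction}

We wish to estimate a signal $x^\ast\in\R^n$ from
\[
y = Ax^\ast+\eta \quad\in\R^m,
\]
where $A$ is a Gaussian matrix with few rows and $\eta$ is arbitrary noise.
One way to do so is to fit the weights $C\in\R^N$ of a convolutional network
with a fixed input until its output $G(C)$ explains $y$. Ulyanov et
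al.~\cite{UVL18} observed that such networks are useful image priors without
any training, and Heckel and Hand~\cite{HH19} introduced a version with few
parameters, the deep decoder. The main theorem of
Heckel~\cite[Thm.~1]{Hec19} guarantees recovery for this method from a number
of measurements that does not depend on $n$.

That theorem is proved by bounding the Lipschitz constant of $G$ and quoting
Bora et al.~\cite[Thm.~1.2]{BJPD17}. Most of the work lies in the quoted
result, which has to control $A$ on the entire range of $G$. Bora et al.\ cover
the parameter ball by a net and take a union bound over pairs of net points.
They reach the remaining points through a chain of finer nets, each with its own
deviation threshold and union bound, and end the chain with an estimate of
$\norm A$. The later survey~\cite{Sca+22} presents this argument, and
Berk~\cite{Ber20} follows it for subgaussian matrices.

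The shortcuts we know of either prove less or rely on deeper results. A single
net combined with the estimate of $\norm A$ puts $n/m$ inside the logarithm.
Counting linear pieces, as in~\cite[Thm.~2]{Hec19} for one layer and recently
in~\cite{SPY26} for generators with fixed weights, gives bounds that depend on
the sizes of the layers. Bounds through the Gaussian width, such as the matrix
deviation inequality~\cite{LMPV17}, rest on generic chaining or on Gaussian
comparison and concentration theorems.

This note contributes the following:
\begin{itemize}
\item We prove Heckel's theorem with no covering numbers, no union bound over a
net, no sum over scales, and no estimate of $\norm A$. They are replaced by a
one-paragraph inequality for real functions, followed by one application each of
the Cauchy--Schwarz and Markov inequalities.
\item We obtain explicit constants and a smaller error bound, and treat fixed
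and learned filters, with or without upsampling, at once.
\end{itemize}

The inequality for real functions is not ours. It is a case of the fractional
Morrey inequality (see~\cite[Thm.~8.2]{DPV12}), and the use of such
inequalities to control random functions goes back to Garsia, Rodemich, and
Rumsey~\cite{GRR70} and to Ibragimov~\cite{Ibr83}. We need a constant that is
independent of the dimension, so we include a proof. It absorbs a H\"older
seminorm into the left-hand side, a standard device in regularity theory. The
step we have not seen elsewhere is to apply the inequality to the
\emph{positive part} of the defect in the restricted eigenvalue condition. This
lets one estimate do the work of both the net and the chain.

\section{Convolutional generators}
\label{sec:generators}

We write $\norm\cdot$ for the Euclidean norm of a vector or a list of
parameters, and for the spectral norm of the matrices $A$, $B_i$, and $M_{is}$
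below. The Frobenius norm is $\norm\cdot_F$. A generator with $d$ layers,
counting the output layer, starts from a fixed input $B_0\in\R^{n_0\times k}$
whose columns are channels, and computes
\begin{equation}
\label{eq:model}
B_i=\sigma_i\Big(\sum_{s} M_{is}B_{i-1}C_{is}\Big),\quad i=1,\dots,d,
\qquad G(C)=\mathrm{vec}(B_d)\in\R^n .
\end{equation}
The fixed matrices $M_{is}$ act on pixels, and the learned matrices $C_{is}$
mix channels. The vector $C_i$ lists the parameters of layer $i$, and
$C=(C_1,\dots,C_d)\in\R^N$. The map $\sigma_i$ is $\lambda_i$-Lipschitz in the
Frobenius norm, with $\sigma_i(0)=0$ for $i<d$. Let $\kappa\ge1$ be such that
\[
\lambda_i\Big(\sum_s\norm{M_{is}}^2\Big)^{1/2}\le\kappa
\qquad\text{for all } i .
\]
For the networks of~\cite{Hec19}, $\kappa$ is a constant:
\begin{itemize}
\item {\bf The network in Heckel's proof.} Each layer has one matrix $M_{i1}$,
of norm at most one. Hidden layers apply the ReLU and the output layer is
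linear. Here $\kappa=1$.
\item {\bf Fixed filters (architectures i and iii).} The matrix $M_{i1}$
inserts zeros if the layer upsamples, and then convolves with a kernel of
$\ell_1$-norm $4$. Here $\kappa=4$.
\item {\bf Learned $4\times4$ filters (architectures ii and iv).} There is one
term for each of the $16$ filter taps, and $M_{is}$ is a shift, preceded by
zero insertion if the layer upsamples. Again $\kappa=4$.
\end{itemize}
The networks described in~\cite[Sec.~2]{Hec19} also have an output sigmoid and
channel normalization, both of which the proof there leaves out. The sigmoid is
an admissible $\sigma_d$. Appendix~\ref{app:cn} covers channel normalization.
If its learned offsets are used, we require the bound on the input to hold for
the all-ones channel as well.

\section{Compressive sensing}

Let $\ball=\{C\in\R^N:\norm C\le\mu\}$. We call $\hat C\in\ball$ an
\emph{$\epsilon$-minimizer} if
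\[
\norm{y-AG(\hat C)}\le\min_{C\in\ball}\norm{y-AG(C)}+\epsilon .
\]
As in~\cite{Hec19}, we analyze every such point and do not address how to
find one.

\subsection{The recovery guarantee}

\begin{theorem}
\label{thm:main}
Let $G$ be a generator~\eqref{eq:model} with $d$ layers, $N$ parameters, and
$\norm{B_0}\le\xi$. Fix $x^\ast\in\R^n$ and $\mu,\delta>0$, and put
$L=\sqrt d\,\xi\kappa^d\mu^{d-1}$. Let $A\in\R^{m\times n}$ have independent
$\mathcal N(0,1/m)$ entries, where
\begin{equation}
\label{eq:m}
m\ge160\,N\log\Big(2+\frac{36L\mu}{\delta}\Big).
\end{equation}
With probability at least $1-4e^{-m/40}$, for all $\eta\in\R^m$ and
$\epsilon\ge0$, every $\epsilon$-minimizer $\hat C$ for $y=Ax^\ast+\eta$
satisfies
\[
\norm{G(\hat C)-x^\ast}\le
2\min_{C\in\ball}\norm{G(C)-x^\ast}+3\norm\eta+\tfrac32\epsilon+\tfrac32\delta .
\]
\end{theorem}

The corresponding coefficients in~\cite[Thm.~1]{Hec19} are $6,3,2,2$, and the
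number of measurements is written there as
\begin{equation}
\label{eq:heckel}
m=\Omega(Nd\log Q),\qquad Q=d\xi\mu/\delta .
\end{equation}
If the slack $\delta$ is small enough that $Q\ge\max\{2,\mu\}$, then
$L\mu/\delta\le\kappa^dQ\mu^{d-1}\le(\kappa Q)^d$. Hence \eqref{eq:heckel},
with an implied constant depending only on $\kappa$, gives~\eqref{eq:m}. Some
such convention on $\delta$ is implicit in~\eqref{eq:heckel}, as
Section~\ref{sec:slack} shows. Theorem~\ref{thm:main} itself holds for all
$\xi,\mu,\delta$.

The proof is in Appendix~\ref{app:proof}. It studies the defect
\[
f(C)=\max\Big\{0,\ \tfrac23\norm{G(C)-x^\ast}-\norm{A(G(C)-x^\ast)}\Big\},
\]
and recovery follows once $f\le\delta$ on the whole ball. At any two given
points, $f$ is zero at both except with probability $e^{-\Omega(m)}$. So the
$4N$-th moment of the slope of $f$ between two random points is at most
$(2L)^{4N}e^{-\Omega(m)}$. Morrey's inequality turns this into
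$\max f\lesssim L\mu\,e^{-\Omega(m/N)}$, and requiring the right-hand side to
be at most $\delta$ gives~\eqref{eq:m}.

\subsection{Does the abbreviated measurement bound hold for every slack?}
\label{sec:slack}

It does not. The argument of~\cite{Hec19} leads to
$m=\Omega(N\log(d\xi\mu^{d+1}/\delta))$, and \eqref{eq:heckel} abbreviates this
for small $\delta$. The following example, which plays no role in our proof,
shows that the abbreviation can fail when $\mu$ is much larger than $Q$.

Take $G(C)=\relu(B_0C_{11})C_{21}$ with three channels, so that $d=2$ and
$N=12$. Let row $j$ of $B_0\in\R^{n\times3}$ be
$(\cos\theta_j,\sin\theta_j,1)$, where $\theta_j=2\pi j/n$. For
$w_j=(\cos\theta_j,\sin\theta_j,-\cos\theta_1)^T$ we have
$\relu(B_0w_j)=(1-\cos\theta_1)e_j$. Thus $G(\ball)$ contains $te_j$ for every
$j$, with $t=\mu^2(1-\cos\theta_1)/4$. Choose $\xi=\norm{B_0}$ and
$\delta=\xi\mu$, so that $Q=2$ and \eqref{eq:heckel} allows a constant $m$. As
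$n\to\infty$, with probability tending to one some column of $A$ has
$\norm{Ae_j}\le1/4$. For $x^\ast=0$ and $\eta=0$, the parameters producing
$te_j$ then form a $(t/4)$-minimizer. The error bound of~\cite{Hec19} would read
$t\le t/2+2\xi\mu$, which is false for large $\mu$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Set $p=4N$. We use two deterministic lemmas, which are proved at the end of
this appendix.

\begin{lemma}[Morrey's inequality]
\label{lem:morrey}
Let $f$ be a real Lipschitz function on a ball $K\subset\R^N$ of diameter $D$.
Define its average slope $S\ge0$ by
\[
S^p=\frac1{\mathrm{vol}(K)^2}\int_K\int_K
\Big(\frac{|f(a)-f(b)|}{\norm{a-b}}\Big)^p\,da\,db .
\]
Then $|f(a)-f(b)|\le9DS$ for all $a,b\in K$.
\end{lemma}

\begin{lemma}
\label{lem:lip}
The generator~\eqref{eq:model} is $L$-Lipschitz on $\ball$, where
$L=\sqrt d\,\xi\kappa^d\mu^{d-1}$.
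\end{lemma}

About $A$ we need only that, for each fixed $v\in\R^n$,
\begin{equation}
\label{eq:chi}
\begin{gathered}
\PP\big(\norm{Av}<\tfrac23\norm v\big)\le e^{-m/10},\qquad
\PP\big(\norm{Av}>\tfrac43\norm v\big)\le e^{-m/10},\\
\E\norm{Av}^{2p}\le\big(\tfrac43\norm v\big)^{2p}.
\end{gathered}
\end{equation}
Indeed, for a unit vector $v$, the variable $m\norm{Av}^2$ is chi-square with
$m$ degrees of freedom. The tail estimates are its Chernoff bound
$(ue^{1-u})^{m/2}$ at $u=4/9$ and $u=16/9$. The moment equals
$\prod_{j=0}^{p-1}(1+2j/m)$, and each factor is at most $5/3<16/9$ because
\eqref{eq:m} gives $m\ge3p$.

\paragraph{The defect has a small average slope.}
For $C\in\ball$ let
\[
v(C)=G(C)-x^\ast,\qquad
f(C)=\max\big\{0,\ \tfrac23\norm{v(C)}-\norm{Av(C)}\big\}.
\]
Fix $C,C'\in\ball$ and put $w=G(C)-G(C')$, so that $\norm w\le L\norm{C-C'}$ by
Lemma~\ref{lem:lip}. Let $E$ be the event that $f(C)$ and $f(C')$ are not both
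zero. Then $\PP(E)\le2e^{-m/10}$ by~\eqref{eq:chi}, and the triangle inequality
gives
\[
|f(C)-f(C')|\le\big(\tfrac23\norm w+\norm{Aw}\big)\mathbf 1_E .
\]
In particular, $f$ is Lipschitz for every $A$. By~\eqref{eq:chi}, the factor in
parentheses has $L^{2p}$-norm at most $2\norm w$. The Cauchy--Schwarz
inequality therefore yields
\[
\E|f(C)-f(C')|^p\le(2\norm w)^p\,\PP(E)^{1/2}
\le\sqrt2\,e^{-m/20}\,(2L)^p\,\norm{C-C'}^p .
\]
Divide by $\norm{C-C'}^p$ and average over $C$ and $C'$. By Fubini's theorem,
the average slope $S$ of $f$ on $\ball$ satisfies
$\E S^p\le\sqrt2\,e^{-m/20}(2L)^p$. Markov's inequality and~\eqref{eq:m} now
give
\begin{equation}
\label{eq:markov}
\PP(18\mu S>\delta)\le\sqrt2\,e^{-m/20}\Big(\frac{36L\mu}\delta\Big)^{4N}
\le\sqrt2\,e^{-m/40}.
\end{equation}

\paragraph{Recovery.}
Let $C^\ast$ minimize $\norm{v(C)}$ over $\ball$; this point does not depend on
$A$. By~\eqref{eq:chi} and~\eqref{eq:markov}, with probability at least
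$1-4e^{-m/40}$,
\[
f(C^\ast)=0,\qquad \norm{Av(C^\ast)}\le\tfrac43\norm{v(C^\ast)},\qquad
18\mu S\le\delta .
\]
On this event, Lemma~\ref{lem:morrey} with $D=2\mu$ and $b=C^\ast$ shows that
$f\le\delta$ on all of $\ball$. Since $y-AG(C)=\eta-Av(C)$, every
$\epsilon$-minimizer satisfies
\[
\tfrac23\norm{v(\hat C)}-\delta
\le\norm{Av(\hat C)}
\le\norm{Av(C^\ast)}+2\norm\eta+\epsilon
\le\tfrac43\norm{v(C^\ast)}+2\norm\eta+\epsilon .
\]
Adding $\delta$ and multiplying by $3/2$ proves the theorem. \qed

\begin{proof}[Proof of Lemma~\ref{lem:morrey}]
Rescale so that $D=1$. Because $f$ is Lipschitz,
\[
H=\sup_{a\ne b}\frac{|f(a)-f(b)|}{\norm{a-b}^{1/2}}
\]
is finite, and it suffices to show that $H\le9S$. Fix $a\ne b$, and let
$r=\norm{a-b}$ and $t=r/16$. The balls $K_a=(1-t)a+tK$ and $K_b=(1-t)b+tK$ lie
in $K$, have diameter $t$, and contain $a$ and $b$, respectively. Their product
fills a fraction $t^{2N}$ of $K\times K$. Hence some pair
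$(a',b')\in K_a\times K_b$ has
\[
\frac{|f(a')-f(b')|}{\norm{a'-b'}}\le t^{-2N/p}S=\frac S{\sqrt t}.
\]
Going from $a$ to $b$ through $a'$ and $b'$, we get
\[
|f(a)-f(b)|\le2H\sqrt t+\frac S{\sqrt t}\,(r+2t)=\frac{H+9S}2\,\sqrt r .
\]
Taking the supremum gives $H\le(H+9S)/2$, that is, $H\le9S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
This is the usual layer-by-layer estimate, as in~\cite[Lem.~2]{Hec19}. By the
Cauchy--Schwarz inequality, for every matrix $B$ and every $C_i$,
\begin{equation}
\label{eq:layer}
\lambda_i\Big\lVert\sum_sM_{is}BC_{is}\Big\rVert_F
\le\kappa\norm B\,\norm{C_i}\le\kappa\norm B_F\norm{C_i}.
\end{equation}
Suppose the parameters of each layer have norm at most $\mu$. Then
\eqref{eq:layer} gives $\norm{B_{i-1}}\le\xi(\kappa\mu)^{i-1}$ for $i\le d$.
The sum in~\eqref{eq:layer} is linear in $C_i$, so replacing $C_i$ by $C_i'$
moves $B_i$ by at most $\kappa\xi(\kappa\mu)^{i-1}\norm{C_i-C_i'}$ in Frobenius
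norm. It is also linear in $B$, so each of the $d-i$ later layers enlarges this
change by a factor of at most $\kappa\mu$. Passing from $C$ to $C'$ one layer at
a time gives
\[
\norm{G(C)-G(C')}\le\xi\kappa^d\mu^{d-1}\sum_{i=1}^d\norm{C_i-C_i'}
\le L\norm{C-C'}. \qedhere
\]
\end{proof}

\section{Extension to channel normalization}
\label{app:cn}

Appendix~\ref{app:proof} uses the network only through Lemma~\ref{lem:lip}, so
we only have to adjust $L$. In a hidden layer with $n_i$ pixels, the
normalization of~\cite{Hec19} centers each channel, maps the result $z$ to
$z/\rho$ with $\rho^2=\norm z^2/n_i+\epsilon_0$, and adds a learned offset.
Here $\epsilon_0\in(0,1]$ is a fixed constant.

Centering is an orthogonal projection. The map $z\mapsto z/\rho$ fixes zero,
and its Jacobian $\rho^{-1}\big(I-zz^T/(n_i\rho^2)\big)$ has norm at most
$\epsilon_0^{-1/2}$. Both steps can therefore be included in $\sigma_i$, which
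multiplies $\kappa$ by the constant $\epsilon_0^{-1/2}$.

The offsets add $\mathbf 1\beta_i^T$ to $B_i$, where $\beta_i$ is part of $C_i$.
They are weights on an all-ones channel, which we count as an input by assuming
$\xi\ge\sqrt{n_0}$. (This holds automatically if some channel of $B_0$ has mean
square at least one; otherwise replace $\xi$ by $\max\{\xi,\sqrt{n_0}\}$.)
Upsampling at most quadruples the number of pixels, so
$\norm{\mathbf 1\beta_i^T}_F\le2^i\xi\norm{\beta_i}$. Put $\bar\kappa=\kappa+2$
and $\bar\mu=\max\{\mu,1\}$. Since
\[
\kappa\,\xi(\bar\kappa\bar\mu)^{i-1}+2^i\xi
\le\bar\kappa\,\xi(\bar\kappa\bar\mu)^{i-1},
\]
induction with~\eqref{eq:layer} gives
$\norm{B_{i-1}}\le\xi(\bar\kappa\bar\mu)^{i-1}$, and replacing $C_i$ by $C_i'$
moves $B_i$ by at most
$\bar\kappa\xi(\bar\kappa\bar\mu)^{i-1}\norm{C_i-C_i'}$. The offsets of later
layers cancel in differences. Thus Lemma~\ref{lem:lip} and
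Theorem~\ref{thm:main} hold with $L=\sqrt d\,\xi\bar\kappa^d\bar\mu^{d-1}$. For
$Q\ge\max\{2,\mu\}$ we have $L\mu/\delta\le(\bar\kappa Q)^d$, so
\eqref{eq:heckel} again suffices.

\end{document}
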